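# Mind Change Complexity of Learning Logic Programs from Revisable Negative Facts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma showed that, under effective bounded finite thickness, the languages defined by at most $m$ rules can be learned with mind change bound $\omega^m$ from positive data and $\omega\times m$ from complete data. In logic programming, however, negative facts often come from the closed world assumption and are withdrawn when a missing fact turns up. This paper asks how much of the improvement survives such corrections, and determines the optimal bounds.

- For computable learners none of it survives. The optimal bound is $\omega^m$, even if at most one label is wrong at any time and the corrections arrive in increasing order.
- With an oracle for the halting problem, the optimal bound is the natural number $m(b+1)$ if at most $b$ labels are wrong at any time.
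- With the same oracle, the optimal bound is $\omega\times\binom{m+d-1}{d}$ if any number of labels may be wrong but the corrections form a merge of $d$ increasing sequences.

All these bounds are attained by linear Prolog programs over one fixed background program. The lower bounds hold without background knowledge after subtracting a constant from $m$, and for unions of $m$ pattern languages after subtracting one.

*Keywords:* Inductive Inference, Mind Change Complexity, Logic Programs, Closed World Assumption.

## 1 Motivation and Introduction

Shinohara [Shi91], extending work of Wright [Wri89], proved that linear Prolog programs with a bounded number of clauses can be identified in the limit from positive facts. Jain and Sharma [JS02] measured the difficulty of such tasks with the ordinal mind change counters of Freivalds and Smith [FS93]. They obtained the bound $\omega^m$ for learning $m$ clauses from positive facts, and the much smaller bound $\omega\times m$ when negative facts are supplied too. The corresponding results for unions of pattern languages are in [JS97, AJS99].

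The second bound assumes that a negative fact is final. Yet negative facts are commonly obtained from the closed world assumption [Rei78]: an atom is declared false because it is missing from a database. If the atom is entered later, its label must be corrected. With arbitrary corrections, negative labels carry no information. It is natural to ask what they are worth when the database is *almost* up to date.

We measure this in two ways. The *backlog* of a presentation is the largest number of labels that are wrong at the same time. Its *width* is the number of increasing sequences needed to cover the corrections. Width $d$ describes $d$ auditors, each of whom goes through the atoms once, in order of size, and repairs some omissions.

The following table gives the optimal mind change bounds for $m$ rules, in the worst case over frameworks with effective bounded finite thickness. Here $K$ is the halting problem.

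| Presentation | Computable learners | Learners with oracle $K$ |
|---|---|---|
| no corrections | at most $\omega\times m$ [JS02] | $m$ |
| finite backlog $b\ge1$, any width $\geq 1$ | $\omega^m$ | $m(b+1)$ |
| unbounded backlog, finite width $d\ge1$ | $\omega^m$ | $\omega\times\binom{m+d-1}{d}$ |
| no restriction | $\omega^m$ | $\omega^m$ |

The two middle rows are the contribution of this paper. A single outstanding error removes the whole benefit of negative data for computable learners. The cause is purely computational, since with the halting problem the same data need only $2m$ mind changes. No stronger oracle improves the last column. The outer rows are essentially known. In particular, the upper bound $m$ is a relativization of [JS02, Theorem 29], with one mind change added for the empty language.

Inaccurate data have been studied by Fulk and Jain [FJ96] and by Stephan [Ste97], whose noisy informants may err in both directions. Ascending texts are treated in [OSW86]. Luo and Schulte [LS06] characterized ordinal mind change bounds on texts for learners that need not be computable. Bazhenov, Cipriani and San Mauro [BCS22] investigated how oracles affect mind changes in the learning of algebraic structures. We know of no earlier mind change bounds for bounded backlog or bounded width.

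Section 2 introduces the model. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 transfers the lower bounds to logic programs and pattern languages.

## 2 Ordinal Mind Change Identification with Corrections

We write $N$ for the natural numbers and $\Lambda$ for the empty sequence. The universe $U$ of objects is identified with $N$ through a computable listing without repetitions. Atoms and words are listed by nondecreasing size. For $S\subseteq N$, let $S_{\ge t}=\{x\in S\mid x\ge t\}$. Throughout, $m\geq 1$.

**Definition 1** [JS02] A *framework* $\langle U,R,\mathbf{Lang}\rangle$ has a recursively enumerable set $R$ of rules. It assigns to each *system*, that is, each finite $\Gamma\subseteq R$, a language $\mathbf{Lang}(\Gamma)\subseteq U$ decidable uniformly in $\Gamma$. The mapping is monotonic and $\mathbf{Lang}(\emptyset)=\emptyset$. Put
$$\mathcal L^m=\{\mathbf{Lang}(\Gamma)\mid \mathrm{card}(\Gamma)\le m\}.$$
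We say that $\Gamma$ *covers* $X$ if $X\subseteq\mathbf{Lang}(\Gamma)$. Let $\mathrm{Min}^m_X$ consist of the inclusion-minimal systems covering $X$ that have at most $m$ rules. The framework has *effective bounded finite thickness* if, for each $m$ and each finite $X$, the set $\mathrm{Min}^m_X$ is finite and a complete list of it can be computed from $X$.

**Definition 2**

(a) A *revisable informant* is an infinite sequence over $N\times\{0,1\}$ in which every $x$ receives a label and $(x,0)$ never comes after $(x,1)$. It is *for* the language $L=\{x\mid (x,1)\text{ occurs}\}$.

(b) For an initial segment $\sigma$, $\mathrm{Pos}(\sigma)$ is the set of numbers labeled 1 in $\sigma$, and $\mathrm{Neg}(\sigma)$ is the set of all other numbers labeled in $\sigma$. We omit $\sigma$ when it is the input read so far. An item that moves $x$ from Neg to Pos is a *correction* of $x$.

(c) The *backlog* is at most $b$ if $\mathrm{card}(\mathrm{Neg}(\sigma)\cap L)\le b$ for all initial segments $\sigma$.

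(d) The *width* is at most $d$ if the sequence of corrected numbers has no decreasing subsequence of length $d+1$. Equivalently, it is a merge of $d$ increasing sequences.

(e) A *$(b,d)$-informant* has backlog at most $b$ and width at most $d$. The value $*$ means that no bound is imposed.

If $b=0$ or $d=0$, these are the informants of Gold [Gol67]. A text can be turned into a revisable informant by labeling its elements 1 and, at time $n$, labeling $n$ with 0 unless it has already appeared. Thus learning from $(*,*)$-informants is learning from texts.

**Definition 3** A *learner* is a pair $(\mathbf M,\mathbf F)$ of mappings on finite sequences. $\mathbf M$ outputs conjectures, possibly after an initial run of "?". $\mathbf F$ outputs ordinals below $\omega^\omega$, written in Cantor normal form. The learner *identifies $\mathcal L$ from $(b,d)$-informants with bound $\alpha$* if $\mathbf F(\Lambda)=\alpha$ and the following hold on every $(b,d)$-informant for every $L\in\mathcal L$:

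(a) $\mathbf M$ and $\mathbf F$ are defined on all initial segments, and $\mathbf M$ converges to a correct conjecture for $L$;

(b) $\mathbf F$ never increases, and it decreases whenever $\mathbf M$ replaces one conjecture by another.

In our upper bounds the conjectures are systems of at most $m$ rules. Our lower bounds allow arbitrary programs for characteristic functions as conjectures.

Under effective bounded finite thickness, a computable learner identifies $\mathcal L^m$ from texts with bound $\omega^m$ [JS02, Theorem 14]. Since negative labels can be ignored, $\omega^m$ is an upper bound for every entry of the table.

## 3 Conditions for learnability with smaller bounds

Fix $m$ and a framework with effective bounded finite thickness. The learners of this section use the oracle
$$E=\{(\Gamma,\Delta,t)\mid \mathbf{Lang}(\Gamma)_{\ge t}\subseteq\mathbf{Lang}(\Delta)\}.$$
The oracle $K$ always decides $E$. We need two lemmas, the first of which repeats the argument of [JS02, Lemma 16].

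**Lemma 4** *Let $X$ be finite, and let $Q$ be a decidable property of systems that is inherited by subsystems. Among the systems of at most $m$ rules that cover $X$ and satisfy $Q$, those of least cardinality form a finite set that can be computed from $X$ and $Q$.*

PROOF. A proper subsystem covering $X$ would also satisfy $Q$ and be smaller. So these systems all belong to $\mathrm{Min}^m_X$. ■

We say that the interval $[t,t')$ *certifies* $\Gamma$ if every language in $\mathcal L^m$ that contains $\mathbf{Lang}(\Gamma)\cap[t,t')$ contains $\mathbf{Lang}(\Gamma)_{\ge t}$. This remains true when $t'$ is increased. The next lemma is a form of the characteristic sample property of classes with finite elasticity (see [Kob96]).

**Lemma 5** *Given $\Gamma$ and $t$, one can find with oracle $E$ a $t'>t$ such that $[t,t')$ certifies $\Gamma$.*

PROOF. Let $S=\mathbf{Lang}(\Gamma)_{\ge t}$ and $X_n=S\cap[0,n)$. Call a system *bad* if it lies in some $\mathrm{Min}^m_{X_n}$ and does not cover $S$.

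We show by induction on $j$ that there are finitely many bad systems of cardinality $j$. Choose $n_0$ such that no bad system of smaller cardinality covers $X_{n_0}$. Suppose $\Delta\in\mathrm{Min}^m_{X_n}$ is bad, has cardinality $j$, and $n>n_0$. Then $\Delta$ includes some $\Delta'\in\mathrm{Min}^m_{X_{n_0}}$. By monotonicity $\Delta'$ is bad, so the choice of $n_0$ gives $\Delta'=\Delta$. Hence all bad systems of cardinality $j$ lie in the finite set $\bigcup_{n\le n_0}\mathrm{Min}^m_{X_n}$.

It follows that, for all large $t'$, every member of $\mathrm{Min}^m_{X_{t'}}$ covers $S$. Such a $t'>t$ can be recognized with $E$. Every system of at most $m$ rules that covers $X_{t'}$ includes one of these members, and so covers $S$. ■

Both learners below conjecture $\emptyset$ until the first positive fact arrives. After that they work with *drafts*, which are sets $D\cup\mathbf{Lang}(\Gamma)_{\ge u}$ with $D\subseteq[0,u)$. The oracle $E$ decides whether a given system defines a given draft. At each input item the learner tests one more system of at most $m$ rules against its current draft, and it conjectures the first match. It restarts the search when the draft is replaced. Each draft thus causes at most one mind change, and the learner succeeds if its last draft equals the target.

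### 3.1 Learnability with bounded backlog

**Theorem 6** *For each $b\in N$, an $E$-computable learner identifies $\mathcal L^m$ from $(b,*)$-informants with bound $m(b+1)$.*

PROOF. Let $L$ be the target. Call a system $\Gamma$ of at most $m$ rules *viable* at $\sigma$ if it covers $\mathrm{Pos}(\sigma)$ and
$$\mathrm{card}(\mathrm{Neg}(\tau)\cap\mathbf{Lang}(\Gamma))\le b\quad\text{for every initial segment }\tau\text{ of }\sigma.$$
Viability, once lost, is never regained. A system of at most $m$ rules that defines $L$ is always viable.

After the first positive fact the learner works in stages. It begins a stage by computing the set $Z$ of viable systems of least cardinality (Lemma 4). By Lemma 5 it finds
$$0=t_0<t_1<\dots<t_{b+1}=t$$
such that each $[t_i,t_{i+1})$ certifies each member of $Z$. It then waits for a segment $\sigma$ in which all numbers below $t$ are labeled. If no member of $Z$ is viable at $\sigma$, the stage ends.

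Otherwise, let $\Gamma\in Z$ be viable at $\sigma$. One of the $b+1$ intervals is disjoint from $\mathrm{Neg}(\sigma)\cap\mathbf{Lang}(\Gamma)$. Therefore every language in $\mathcal L^m$ that contains $\mathrm{Pos}(\sigma)$ contains $\mathbf{Lang}(\Gamma)_{\ge t}$. This applies to $L$ and to the languages of all viable systems. Hence the set $S=\mathbf{Lang}(\Gamma)_{\ge t}$ is the same for all viable $\Gamma\in Z$, and $S\subseteq L$.

The learner adopts the draft $(\mathrm{Pos}\cap[0,t))\cup S$ and updates it at each correction below $t$. The numbers so corrected lie in $\mathrm{Neg}(\sigma)\cap L$, so the stage has at most $b+1$ drafts. If no positive $x\ge t$ outside $S$ ever appears, the last draft is $L$. If one appears, no member of $Z$ remains viable, and the stage ends.

The cardinality of the members of $Z$ is at least 1 in the first stage, increases from stage to stage, and never exceeds $m$. So there are at most $m$ stages, and the last one never ends. ■

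### 3.2 Learnability with bounded width

With unbounded backlog, no number of negative labels refutes a system. The learner can instead exploit disorder: once $d$ decreasing corrections have occurred above $t$, no label below $t$ can be corrected. Until then, the data above $t$ have width at most $d-1$.

**Theorem 7** *For each $d\ge1$, an $E$-computable learner identifies $\mathcal L^m$ from $(*,d)$-informants with bound $\omega\times\binom{m+d-1}{d}$.*

PROOF. A system is *consistent* with $(X,Y)$ if it has at most $m$ rules and its language contains $X$ and is disjoint from $Y$. The following recursive procedure issues *guesses* $(\Gamma,u)$. It reads further input only when it has to wait.

**Track$(X,Y,t,e)$**

1. Compute the set $Z$ of systems of least cardinality consistent with $(X,Y)$. Stop if $Z=\emptyset$. Otherwise find $t'>t$ such that $[t,t')$ certifies every member of $Z$.
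2. If $e\ge1$, run Track$(X,Y,t',e-1)$. Abort it, together with its descendants, as soon as the corrections $\ge t'$ in the whole input read so far contain a decreasing subsequence of length $e$. Only then go on to step 3.
3. Wait until all of $[t,t')$ is labeled. Add $\mathrm{Pos}\cap[t,t')$ to $X$ and $\mathrm{Neg}\cap[t,t')$ to $Y$.
4. If some $\Gamma\in Z$ is consistent with $(X,Y)$, guess $(\Gamma,t)$, wait until Pos contains an $x\ge t$ outside $\mathbf{Lang}(\Gamma)$, and add $x$ to $X$.
5. Run Track$(X,Y,t,e)$.

The variables are local to each call. On its first positive fact $x$, the learner calls Track$(\{x\},\emptyset,0,d)$. When the latest guess is $(\Gamma,u)$, its draft is $(\mathrm{Pos}\cap[0,u))\cup\mathbf{Lang}(\Gamma)_{\ge u}$.

*The recursion is finite.* Give a call *rank* $m-j$ if the members of its set $Z$ have cardinality $j$, and rank $-1$ if $Z=\emptyset$. The first call has rank at most $m-1$. The call made in step 2 has the rank of its parent.

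The members of $Z$ that are consistent after step 3 agree on $[t,t')$. Since this interval certifies each of them, they agree on $[t,\infty)$. So none is consistent after step 4, and the call made in step 5 has smaller rank than its parent. The sum of the rank and $e$ therefore decreases in each recursive call, and at most $G=2^{m+d}$ guesses are issued altogether.

*The learner is correct.* Let $L\ne\emptyset$ be the target. A call is *sound* if $X\subseteq L$, $Y\cap L=\emptyset$, and the corrections $\ge t$ in the entire informant have no decreasing subsequence of length $e+1$. The first call is sound. We claim that a sound call that is never aborted produces a last guess $(\Gamma,u)$, and that $\mathbf{Lang}(\Gamma)_{\ge u}=L_{\ge u}$. We use induction along the recursion.

Soundness gives $Z\ne\emptyset$. If step 2 never ends, the call made there is sound and the induction hypothesis applies. If step 3 is reached, no number in $[t,t')$ is corrected afterwards, as this would complete a decreasing subsequence of length $e+1$. This also holds for $e=0$. So step 3 records only true labels. If step 4 waits forever, then $L_{\ge t}\subseteq\mathbf{Lang}(\Gamma)$, while certification gives $\mathbf{Lang}(\Gamma)_{\ge t}\subseteq L$. Otherwise the call in step 5 is sound. This proves the claim, and it follows that the drafts stabilize on $L$.

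*The counter.* An input position is *critical* for a call of nonnegative rank if the call starts there, or if it or a descendant makes a step 2 call there. A call of rank $-1$ has no critical positions.

A call of rank $r\ge0$ with last argument $e$ has at most $\binom{r+e}{e}$ critical positions. For $e=0$, only its starting position is critical. For $e\ge1$, its step 2 call starts at the same position as the call itself. So each of its critical positions is critical for one of its two subcalls, and by induction their number is at most
$$\binom{r+e-1}{e-1}+\binom{r+e-1}{e}=\binom{r+e}{e}.$$

The critical positions of the first call thus cut the remaining input into at most $c=\binom{m+d-1}{d}$ periods. Let $T$ be the largest third argument of any call made so far. Only step 2 calls increase $T$, so $T$ is constant during a period once its first position has been processed. Every guess has $u\le T$. Hence a period uses at most $1+G+T$ drafts: one inherited, one for each guess, and one for each new positive fact below $T$.

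The counter starts at $\omega\times c$. At the beginning of the $i$th period it is lowered to $\omega\times(c-i)+(1+G+T)$, and it is decremented at each mind change. ■

**Corollary 8** *If $E$ is decidable, the bounds of Theorems 6 and 7 are achieved by computable learners. The bound of Theorem 7 then also holds for learning from texts that are merges of $d$ increasing sequences.*

PROOF. The translation of Section 2 turns such a text into a $(*,d)$-informant. ■

The corollary applies, for example, to programs made of unit clauses over a finite signature. For these, each instance of $E$ is a sentence in the decidable first-order theory of finite trees [Mah88].

## 4 Optimality of the bounds

**Definition 9** A *union framework* is given by a computable mapping that assigns to each $x\in N$ a finite list $D_x$ of rules. Its semantics is
$$A_r=\{x\mid r\in D_x\},\qquad \mathbf{Lang}(\Gamma)=\bigcup_{r\in\Gamma}A_r .$$

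A minimal system covering $X$ is a subset of $\bigcup_{x\in X}D_x$. Hence every union framework has effective bounded finite thickness.

### 4.1 Computable learners

**Theorem 10** *There is a union framework such that, for every $m$, no computable learner identifies $\mathcal L^m$ from $(1,1)$-informants with a bound below $\omega^m$.*

PROOF. We use the values of the learner's own counter to arrange the rules. Let $e$ range over codes of triples $(\mathbf M,\mathbf F,m)$ with $\mathbf M$ and $\mathbf F$ partial computable. Process $e$ creates *points* $x_0<x_1<\cdots$ and gives each $x_i$, when it is created, an *address* $\gamma_i<\omega^m$. A point created at step $s$ of the process is the number $\langle e,s\rangle$, where $\langle\cdot,\cdot\rangle$ is the usual pairing function. So it is decidable whether a number is a point, and its address can be computed.

The process starts with $\sigma_0=\Lambda$ and $\gamma_0=\mathbf F(\Lambda)+1$, and halts unless $\gamma_0<\omega^m$. Write $S_i=\{x_0,\dots,x_{i-1}\}$. Round $i$ is as follows.

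1. Create a point $x_i$ with address $\gamma_i$, after idling long enough for $x_i$ to exceed every number labeled in $\sigma_i$.
2. Let $J_i$ be $\sigma_i$ followed by negative labels, in increasing order, for all numbers not labeled in $\sigma_i$. By dovetailing, search for an initial segment $\tau_i$ of $J_i$ that contains $(x_i,0)$ and for which the program $\mathbf M(\tau_i)$ accepts all of $S_i$ and rejects $x_i$.
3. Let $\gamma_{i+1}=\mathbf F(\tau_i)$, and halt unless $\gamma_{i+1}<\gamma_i$. Let $\sigma_{i+1}$ be $\tau_i$ followed by $(x_i,1)$.

The rules are tuples of natural numbers. If $x$ is a point of process $e$ with address $\omega^{m-1}\times c_1+\dots+\omega\times c_{m-1}+c_m$, let
$$D_x=\{(e,c_1,\dots,c_{j-1},c)\mid 1\le j\le m,\ c\le c_j\}.$$
For all other $x$, let $D_x=\emptyset$. This is a union framework. The points of process $e$ with address at least $\omega^{m-1}\times c_1+\dots+c_m$ form the language of the $m$ rules
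$$(e,c_1,\dots,c_{j-1},c_j+1)\quad(1\le j<m),\qquad (e,c_1,\dots,c_m).$$
Addresses decrease strictly. So whenever round $i$ is reached, $S_i$ is the set of points of process $e$ with address at least $\gamma_i+1$, and $S_i\in\mathcal L^m$. Moreover, $J_i$ is a $(1,1)$-informant for $S_i$, because each point is corrected before the next, larger, point is labeled.

Suppose now that $(\mathbf M,\mathbf F)$ identifies $\mathcal L^m$ with a bound below $\omega^m$. Then round 0 is reached. In any round $i$ that is reached, $\mathbf M$ converges correctly on $J_i$, so the search succeeds and $\mathbf F(\tau_i)$ is defined. We have $\gamma_1\le\mathbf F(\Lambda)<\gamma_0$. For $i\ge1$, the program $\mathbf M(\tau_{i-1})$ rejects $x_{i-1}$ and $\mathbf M(\tau_i)$ accepts it. A mind change lies between these two segments of $J_i$, so $\gamma_{i+1}<\gamma_i$. Thus every round is completed, and we obtain an infinite descending sequence of ordinals, a contradiction. ■

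### 4.2 Arbitrary learners

**Theorem 11** *There is a union framework such that every learner for $\mathcal L^m$, computable or not, needs a bound of at least*

(a) *$m(b+1)$ on $(b,1)$-informants, for each $b\in N$;*

(b) *$\omega\times\binom{m+d-1}{d}$ on $(*,d)$-informants, for each $d\ge1$;*

(c) *$\omega^m$ on $(*,*)$-informants.*

PROOF. A *node* is a sequence of natural numbers of odd length. A node $v$ with last entry $n$ owns $n+1$ points $a_{v,0}<\dots<a_{v,n}$. We assign these by listing the nodes effectively and giving each the next $n+1$ unused numbers. For any sequence $u$, let $Q_u$ be the set of points owned by nodes that have $u$ as a prefix. The rules are the triples $(v,\ell,i)$ with $v$ a node and $\ell,i$ at most the last entry of $v$. Put
$$A_{v,\ell,i}=\{a_{v,0},\dots,a_{v,\ell}\}\cup\bigcup_{j<i}Q_{vj},$$
where $vj$ is $v$ with $j$ appended. A point owned by $w$ lies in $A_{v,\ell,i}$ only if $v$ is a prefix of $w$. So this is a union framework.

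An adversary maintains a current language $L\in\mathcal L^m$ and labels $0,1,2,\dots$ in order according to it. To *move* to $L'\supseteq L$, it first corrects, in increasing order, the elements of $L'$ now labeled negative. It then continues labeling according to $L'$ until the learner's conjecture is correct for $L'$. This must happen provided that $L'\in\mathcal L^m$ and the corrections respect the given restriction. The adversary begins by moving to $\emptyset$. Every later move to a strictly larger language causes a mind change.

Suppose $u$ has even length and $L\cap Q_u$ is finite. To *open a node below $u$ with $\ell$ corrections*, the adversary chooses $v=un$ with $n\geq\ell$ such that the points of $Q_v$ are unlabeled and outside $L$. All sufficiently large $n$ qualify. It moves to $L\cup A_{v,0,0}$ and continues until $a_{v,n}$ is labeled. It then moves successively to
$$L\cup A_{v,1,0},\ \dots,\ L\cup A_{v,\ell,0}.$$
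This uses one additional rule, makes $\ell$ increasing corrections, and causes at least $\ell+1$ mind changes.

(a) Open $m$ nodes below $\Lambda$, one after another, each with $b$ corrections. The backlog is at most $b$ and all corrections are in increasing order.

(b) Suppose the learner's bound is below $\omega\times\binom{m+d-1}{d}$. We define a strategy $P(k,e,u)$ for $e\ge1$. It is used when the current language $L$ is disjoint from $Q_u$ and is defined by at most $m-k$ rules, and it adds only points of $Q_u$. For $k=0$ it does nothing. For $k\ge1$, let the current counter value be $\omega\times q+\ell$.

1. Open a node $v=un$ with $n\ge e$ and with $\ell$ corrections. This forces the coefficient of $\omega$ below $q$.
2. For $i=0,\dots,e-1$, move to $L\cup A_{v,\ell,i}$ and then play $P(k-1,i+1,vi)$.

Here $L$ always denotes the language at the start of the play. The move for $i=0$ changes nothing. For $i\ge1$, the preceding subplay added only points of $Q_{v(i-1)}$, which $A_{v,\ell,i}$ contains. So the move is legitimate, and it frees the rules used by that subplay. The new language is disjoint from $Q_{vi}$, as the next subplay requires.

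All corrections in this play lie in $Q_v$, so they exceed every number labeled before it began. We show by induction that they can be colored with $1,\dots,e$ so that each color class is increasing. Give the corrections of step 1 color 1. For $i\ge1$, give those of the $i$th move color $i+1$, which has not yet been used in the play. The subplay $P(k-1,i+1,vi)$ uses the colors $1,\dots,i+1$, and its corrections exceed all earlier ones. This gives the required coloring.

Hence $P(m,d,\Lambda)$ respects width $d$. The number $f(k,e)$ of nodes opened by $P(k,e,u)$ satisfies
$$f(0,e)=0,\qquad f(k,e)=1+\sum_{j=1}^{e}f(k-1,j),$$
so $f(k,e)=\binom{k+e-1}{e}$. The coefficient of $\omega$ in the counter therefore drops $\binom{m+d-1}{d}$ times, which is impossible.

(c) This is the familiar argument for texts (compare [JS97]). With $k\ge1$ spare rules and a set $Q_u$ disjoint from $L$, the adversary can force a decrease in the part of the counter with exponents at least $k$. For $k=1$ it opens a node as in step 1 above. For $k+1$, let $c$ be the current coefficient of $\omega^k$. It opens a node $v=un$ with $n\ge c$ and no corrections. For $i=0,\dots,c$ it moves to $L\cup A_{v,0,i}$ and plays the strategy for $k$ in $Q_{vi}$. These $c+1$ decreases cannot all be absorbed by the coefficient of $\omega^k$. Taking $k=m$ excludes every bound below $\omega^m$. ■

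## 5 Classes of logic programs and patterns

**Lemma 12** *Let $h:N\to U$ be computable and strictly increasing, and let $S\subseteq U$ be decidable and disjoint from the range of $h$. Suppose $S\cup h(L)\in\mathcal C'$ for all $L\in\mathcal C$. Then a learner for $\mathcal C'$ from $(b,d)$-informants yields one for $\mathcal C$ with the same bound and the same oracle.*

PROOF. Replace each item $(x,y)$ by $(h(x),y)$. Interleave labels, given by $S$, for the objects outside the decidable range of $h$. Backlog and width are unchanged. Compose each conjectured program with $h$. ■

Place the frameworks of Theorems 10 and 11 on the even and the odd numbers, with disjoint sets of rules. We obtain one union framework, given by sets $D_x$ and $A_r$, that satisfies all the lower bounds. Number its rules by natural numbers. Let $\pi_r$ be the $r$th prime, and let $n_x=\prod_{r\in D_x}\pi_r$.

Since $n_x$ is computable, there is a deterministic counter machine [Min67] with counters $c_1,\dots,c_k$ that behaves as follows. It starts in state $q_0$ with all counters zero and has no halting state. It is in a distinguished state $\mathit{out}$ exactly at times $T(0)<T(1)<\cdots$, and at time $T(x)$ it has $c_k=n_x$. Each transition increments a counter, decrements a nonzero counter, or finds a counter to be zero. In particular, $T(x)\ge n_x$.

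### 5.1 Linear and linearly-moded programs

A definite clause is *linear* [Sha81] if, under every substitution, the total size of the arguments of its head is at least that of each body atom. Let $M_p(P)$ be the set of atoms with the target predicate $p$ in the least Herbrand model of $P$. Over a finite signature, linear clauses with the semantics $M_p$ have effective bounded finite thickness. So do the linearly-moded clauses of Krishna Rao [KR96] with any fixed bound on body length [JS02, Theorems 22 and 28].

**Theorem 13** *There are a finite signature and a linear program $B$, in which $p$ does not occur, with the following properties.*

(a) *For every $m$, each exact entry of the table in Section 1 is the least possible bound for the class*
$$\{M_p(B\cup\Gamma)\mid \Gamma\text{ is a set of at most }m\text{ linear clauses}\}.$$

(b) *For linear programs of at most $m>\mathrm{card}(B)$ clauses without background knowledge, the upper bounds hold as stated, and the lower bounds hold with $m-\mathrm{card}(B)$ in place of $m$.*

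*The same is true of linearly-moded programs with any fixed positive bound on body length.*

PROOF. We use a constant $0$ and a unary function symbol $s$, and write $\bar n=s^n(0)$. The predicates are the unary $p$, a ternary $\mathit{div}$, and one predicate of arity $k+3$ for each state of the machine.

Describe a transition from state $q$ to state $q'$ by two tuples $\mathbf c,\mathbf c'$ of terms. Each unaffected counter is represented by its own variable in both. The affected counter is represented by $y$ and $s(y)$, by $s(y)$ and $y$, or by $0$ and $0$, according to the kind of transition. For each transition, $B$ contains
$$q(z,s(f),g,\mathbf c)\leftarrow q'(z,f,g,\mathbf c'),\qquad q(z,f,s(s(g)),\mathbf c)\leftarrow q'(z,f,g,\mathbf c').$$
Thus a step is paid for by one unit of the second argument or two units of the third. The remaining clauses of $B$ are
$$\begin{aligned}
\mathit{out}(z,0,0,y_1,\dots,y_k)&\leftarrow \mathit{div}(y_k,z,0),\\
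\mathit{div}(s(y),s(u),v)&\leftarrow \mathit{div}(y,u,s(v)),\\
\mathit{div}(y,0,v)&\leftarrow \mathit{div}(y,v,0),\\
\mathit{div}(0,0,v)&\leftarrow .
\end{aligned}$$
For $a,n\ge1$, the atom $\mathit{div}(\bar a,\bar n,0)$ is derivable exactly when $n$ divides $a$. For a rule $r$, put $n=\pi_r$ and let $C_r$ be the clause
$$p(s^{2n+k+2}(g))\leftarrow q_0(\bar n,\bar n,g,0,\dots,0).$$
All these clauses are linear and have at most one body atom. They are linearly-moded when every position is declared to be an input.

A ground instance of the body of $C_r$ is derivable exactly when $g=\overline{2j}$, where $n+j=T(x)$ for some $x$ such that $n$ divides $n_x$. The divisibility means that $x\in A_r$. Conversely, if $x\in A_r$, then $T(x)\ge n_x\ge n$, so such a $j$ exists. With $h(x)=p(\overline{2T(x)+k+2})$, we therefore have
$$M_p\bigl(B\cup\{C_r\mid r\in\Gamma\}\bigr)=h\Bigl(\bigcup_{r\in\Gamma}A_r\Bigr).$$
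Lemma 12 now gives the lower bounds in (a) and (b).

For the upper bounds it remains to check that $\Gamma\mapsto M_p(B\cup\Gamma)$ has effective bounded finite thickness. It maps $\emptyset$ to $\emptyset$. Suppose $\Gamma$ is a minimal cover of $X$ under this semantics, with at most $m$ clauses. Choose a minimal $P\subseteq B\cup\Gamma$ with $X\subseteq M_p(P)$. Minimality of $\Gamma$ gives $\Gamma=P\setminus B$. So $\Gamma$ can be found by inspecting the list $\mathrm{Min}^{m+\mathrm{card}(B)}_X$ of the framework without background. ■

### 5.2 Unions of pattern languages

Fix a finite alphabet containing $0$ and $1$. A *pattern* $\alpha$ is a nonempty string of letters and variables. Its language $L(\alpha)$ consists of the words obtained by substituting nonempty words for the variables [Ang80]. Patterns, taken up to renaming of variables, form a union framework, so all our upper bounds apply to their unions.

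**Theorem 14** *For $m\ge2$, the lower bounds of Theorems 10 and 11 hold for unions of at most $m$ pattern languages, with $m-1$ in place of $m$. In particular, on $(1,1)$-informants this class is identified with bound $2m$ using the oracle $K$, while every computable learner needs a bound of at least $\omega^{m-1}$.*

PROOF. We construct patterns $\beta$ and $\alpha_r$, and computable words $h(x)\notin L(\beta)$ of increasing length, such that
$$L(\alpha_r)\setminus L(\beta)=h(A_r).$$
Lemma 12 with $S=L(\beta)$ then proves the theorem. The idea of covering invalid computations with one pattern comes from [JSSY95]. The selection device used for $\beta$ is adapted from Bremer and Freydenberger [BF12].

*Histories.* Add to each configuration of the machine a clock $c_0$, which increases at every step. For a large enough $W$, choose distinct *tags* $\theta(q,i)\in\{1,\dots,W-1\}$ for all states $q$ and all $0\le i\le k$. Code a configuration with state $q$ by the $k+1$ numbers $Wc_i+\theta(q,i)$. Let $\ell_1,\ell_2,\dots$ be the concatenated codes of the successive configurations. A *history* is a word
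$$0\,1\,0^{\ell_1}\,1\,0^{\ell_2}\,1\cdots0^{\ell_j}\,1\,0 .$$
Let $w_x$ be the history that ends with the complete code of the configuration at time $T(x)$. A *block* is a nonempty run of 0s with a 1 on each side.

No history has a factor $zzz$ in which $z$ contains a 1. Indeed, if $z$ contains $j\ge1$ ones, then $zzz$ contains $3j-1\ge2j$ blocks, whose lengths have period $j$. The tags force $k+1$ to divide $j$. Some clock block is then repeated, which is impossible.

*Faults.* Call a word *faulty* if it contains one of the following:

- the factor $11$, or a letter other than $0$ and $1$;
- for some $1\le j\le k+1$, a sequence of $k+1+j$ consecutive blocks whose first $k+1$ code a configuration and whose last $j$ do not begin the code of its successor.

The tags ensure that no history is faulty. For each $j$, the offending tuples of block lengths are definable in Presburger arithmetic. By [GS66] they form a finite union of sets $\{\mathbf a+\sum_i\lambda_i\mathbf p_i\mid\lambda_i\in N\}$, with vectors over $N$. The entries of $\mathbf a$ are positive. Splitting according to the residues of the $\lambda_i$ modulo 3, we may assume that all entries of the $\mathbf p_i$ are multiples of 3. To each such set associate the pattern
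$$y\,1P_1\,1P_2\cdots1P_{k+1+j}\,1\,y',\qquad P_\nu=0^{a_\nu}\prod_i z_i^{\,p_{i,\nu}} .$$
Add the pattern $y11y'$, and the pattern $yay'$ for each letter $a\notin\{0,1\}$.

If empty substitutions are allowed, these patterns match every faulty word. They match no history. For each $z_i$ that occurs does so as a cube, so it would have to be replaced by a word in $0^*$, and the history would be faulty.

Now delete subsets of the variables in all possible ways. This gives ordinary patterns $\gamma_1,\dots,\gamma_n$ whose languages together contain all faulty words and no history. None of them contains $111$. Rename their variables apart.

*The pattern $\beta$.* With fresh variables $y,y',\xi_i,\eta_i$, put
$$\delta=\eta_0\,(\xi_1^3\gamma_1\xi_1^3)\,\eta_1\cdots(\xi_n^3\gamma_n\xi_n^3)\,\eta_n,\qquad
\beta=y\,y'\,1^4\,y\,\xi_1\cdots\xi_n\,y'\,1^4\,\delta .$$
Let $\delta_0$ be $\delta$ with every variable replaced by $0$, and let
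$$\Phi(w)=0^{n+1}\,1^4\,0^n10^n\,1^4\,\delta_0\,1^3\,w\,1^3\,\delta_0 .$$

If $w\in L(\gamma_i)$, then $\Phi(w)\in L(\beta)$. To see this, substitute $0^{n+1-i}$ for $y$, $0^i$ for $y'$, and $1$ for $\xi_i$, and let $\gamma_i$ produce $w$. Substitute $0$ for all other variables except $\eta_{i-1}$ and $\eta_i$. These two complete the parts of $\delta$ on either side of $1^3w1^3$ to copies of $\delta_0$.

Suppose, on the other hand, that $w$ is a history and $\Phi(w)\in L(\beta)$. Both $w$ and $\delta_0$ begin and end with $0$ and avoid $111$. So $1^4$ occurs exactly twice in $\Phi(w)$, and these occurrences match the two displayed in $\beta$. It follows that $yy'$ produces $0^{n+1}$, that each $\xi_i$ produces one letter, and that some $\xi_i$ produces $1$. Since $1^3$ occurs exactly twice in $\delta_01^3w1^3\delta_0$, the corresponding $\gamma_i$ produces $w$, a contradiction. Hence $h(x)=\Phi(w_x)$ is outside $L(\beta)$.

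*The patterns $\alpha_r$.* Let $\alpha_r=\Phi(\rho_r)$, where
$$\rho_r=0\,1\,0^{\ell_1}1\cdots0^{\ell_{k+1}}1\;y\;1\,z^{W\pi_r}\,0^{\theta(\mathit{out},k)}\,1\,0 .$$
A word $w\in L(\rho_r)$ that is not faulty begins with the initial configuration, and induction on its blocks shows that it is a history. So $z$ is replaced by a word in $0^+$. The last block then shows that $w=w_x$ for some $x$ such that $\pi_r$ divides $n_x$, that is, $x\in A_r$. Conversely, if $x\in A_r$, then $T(x)\ge n_x\ge2$ and $w_x\in L(\rho_r)$. Thus $L(\alpha_r)\setminus L(\beta)=h(A_r)$. ■

## 6 Some Final Remarks

A learner with final negative data can stay with a smallest consistent program, because a wrong program is eventually refuted. With revisable data, the learner must decide when the positive facts justify believing the rest of a program's model. Lemma 5 shows that finitely many facts always suffice. Theorem 10 shows how costly it can be not to know how many.

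The proof of Theorem 10 reads the coefficients of the counter, and so depends on counters being written in Cantor normal form. This matches the interpretation of the bounds in [JS02]. Ambainis [Amb95] showed that other notations for the same ordinals can change the power of a learner, and we make no claim about them in Theorem 10. Theorem 11 does not depend on the notation.

Our bounds are exact for general frameworks and for programs over the background $B$. We have not determined the least constant that can replace $\mathrm{card}(B)$ in Theorem 13(b). Nor do we know where, between $\omega^{m-1}$ and $\omega^m$, the optimal bound lies for computable learning of unions of $m$ pattern languages from $(1,1)$-informants.
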